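\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf An information threshold for asymptotic sub-game perfect equilibria in a time inconsistent mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether other strategies can reduce the error $N^{-1/2}$ obtained by Djehiche and Huang for time inconsistent mean field games. The error is the gain from fully informed open-loop spike deviations, averaged over players, time and play. We study a scalar game with bounded, costless drift controls and a quadratic terminal cost. Its target depends, with weights in a stated range, on the player's current state and on the mean of the others. Up to an explicit critical horizon the error is $O(1/N)$. Beyond it the least error is asymptotic to $K/\sqrt N$ with $K>0$, even if each player observes $o(\sqrt N)$ others. It becomes $o(N^{-1/2})$ exactly when the number that each may observe is of larger order than $\sqrt N$. For decentralized strategies, the order $N^{-1/2}$ persists under small perturbations of the terminal cost. With the same dynamics and a smooth time consistent terminal cost of at most cubic growth, the error is $o(N^{-1/2})$ unless the limiting cost is constant.
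\end{abstract}

\section{Introduction}

A decision maker whose target moves with her current state will wish to revise tomorrow the plan she makes today. Since Strotz (1955) this conflict has been treated as a game between her successive selves. In continuous time, an equilibrium of that game is a strategy which no self can improve, to first order, by a change over a short interval. See Ekeland and Lazrak (2006) and Bj\"ork and Murgoci (2008) for feedback formulations, and Hu, Jin and Zhou (2012) for the open-loop one.

Djehiche and Huang (2014) combined this notion with the mean field games of Huang, Malham\'e and Caines (2006) and Lasry and Lions (2007). They froze the population average, solved the limiting problem by a maximum principle, and let $N$ players use the resulting decentralized strategies. Their Theorem 5.1 shows that a spike deviation of length $\e$ then gains at most $O(\e/\sqrt N)$ to first order, even though the deviation may depend on all the noises. Their Section 7 obtains the same estimate for a game with a state dependent target.

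Later work has treated existence and convergence. Bayraktar and Wang (2023) construct approximate equilibria in discrete time, and Possama\"i and Rossato (2025) study the limit of the $N$-player equilibria. Bayraktar {\it et al.} (2026) and Wang and Zhou (2026) prove the existence of relaxed mean field equilibria. Djete and Touzi (2026) make the approximate Nash property uniform in the initial states. For time consistent linear-quadratic games, Huang and Yang (2021) obtain decentralized strategies with error $O(1/N)$. This last result suggests that the exponent $1/2$ might be an artifact of the proof, or of the choice of strategies. We know of no earlier lower bound on the spike error that covers all strategies with limited information.

We prove such a bound for a variant of the game in Section 7 of Djehiche and Huang, in which the quadratic control cost is replaced by a constraint:
\[
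dX_i=u_i\,ds+dW_i,\qquad X_i(0)=0,\qquad |u_i|\le1 .
\]
At time $t$, player $i$ wants to minimize
\[
\tfrac12E\big[(X_i(T)-\kappa X_i(t)-\theta X^{(-i)}(T))^2\big],
\]
where $X^{(-i)}$ is the average state of the others. We assume $0<\kappa<2$, $\theta\neq0$ and $\theta<1-\kappa/2$. Let $\cE_{N,k}$ be the least averaged error when each player observes at most $k$ of the noises, including her own.

The first main result (Theorem \ref{th:main}) identifies two thresholds. One is an explicit horizon $T^*=T^*(\kappa)$. For $T\le T^*$ we have $\cE_{N,1}=O(1/N)$. The other concerns information: for $T>T^*$ there is $K>0$ such that
\[
\sqrt N\,\cE_{N,k}\to K\quad\text{if } k/\sqrt N\to0,\qquad\qquad
\sqrt N\,\cE_{N,k}\to 0\quad\text{if } k/\sqrt N\to\infty .
\]
The mean field strategies attain $K$. Thus, with $k=o(\sqrt N)$, not even the constant can be improved, whether or not the strategies are symmetric or Markov. For $\kappa=1$ the exact order of $\cE_{N,k}$ is $\min(N^{-1/2},k^{-1})$, up to $k$ equal to a small fraction of $N$.

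The cause is a region of the time-state plane, with nonempty interior, in which the player of the limiting problem is indifferent between all her actions. There she gains to first order from any information about the others. It is easy to create indifference by making the limiting cost constant, and one might expect, as in Harsanyi (1973), that private noise and a perturbation of the cost would remove it. For time consistent terminal costs with these dynamics this is what happens: the error is $o(N^{-1/2})$ unless the limiting cost is constant (Proposition \ref{pr:cons}). The second main result (Theorem \ref{th:robust}) shows that under time inconsistency it need not happen. For $T>T^*$, the order of $\cE_{N,1}$ is $N^{-1/2}$ on a whole neighbourhood of the quadratic cost. This neighbourhood contains smooth costs with compact support.

Open-loop equilibria under control constraints were studied by Hu, Huang and Li (2017). Bodnariu, Lindensj\"o and Rodosthenous (2025) found a related effect in singular control, where time inconsistency can rule out equilibria of the classical reflecting type. Among our tools, the monotonicity argument is that of the theory of variational inequalities, and the projection estimate in Lemma \ref{le:test} is of the type introduced by Efron and Stein (1981). In Lemma \ref{le:tanaka} we control a diagonal term by differentiating in a parameter, an idea also used by Hamaguchi (2021).

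Section \ref{sec:not} defines the game and its error. Section \ref{sec:lim} solves the limiting problem. The main results are stated in Section \ref{sec:res} and proved in Sections \ref{sec:p1} and \ref{sec:p2}. Section \ref{sec:ex} gives explicit strategies for $\kappa=1$. The positive constants $c,C$ may vary between formulas. They do not depend on $N$, $k$ or the strategies.

\section{Notation and formulation of the game}\label{sec:not}

Let $W_1,\dots,W_N$ be independent Brownian motions on $[0,T]$, with augmented filtration $(\cF_t)$, and write $E_t=E[\,\cdot\,|\cF_t]$. The filtration generated by $(W_j)_{j\in I}$ is denoted by $(\cF^I_t)$. Let $\cU$ be the set of $(\cF_t)$-progressive processes with values in $[-1,1]$. A \emph{profile} $u\in\cU^N$ determines the states
\begin{equation}\label{state}
X_i(t)=\int_0^tu_i(s)\,ds+W_i(t).
\end{equation}
All moments of $\sup_t|X_i(t)|$ are bounded uniformly in $u$. For any family $(Y_j)$ we put $Y^{(-i)}=\frac1{N-1}\sum_{j\ne i}Y_j$. We set $\sgn0=0$.

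Let $\cG$ be the space of $C^3$ functions $g(x,y,w)$ on $\R^3$ with
\[
\|g\|:=\max_{|\alpha|\le3}\ \sup_{z\in\R^3}\frac{|\partial^\alpha g(z)|}{(1+|z|)^3}<\infty .
\]
For $g\in\cG$, the cost of player $i$ at time $t$, averaged over her current state, is
\[
J^{i,N}(t;u)=E\big[g(X_i(t),X_i(T),X^{(-i)}(T))\big].
\]
The game is time consistent if $g$ does not depend on $x$. The diagonal value of the adjoint process is
\begin{equation}\label{adj}
p_i(t)=-E_t\big[g_y(X_i(t),X_i(T),X^{(-i)}(T))\big].
\end{equation}

Given $v\in\cU$, let $u_i^\e$ equal $v$ on $[t,t+\e]$ and $u_i$ elsewhere. The other control processes are unchanged. This variation shifts $X_i(T)$ by $\int_t^{t+\e}(v-u_i)\,ds$. By Taylor's formula and Lebesgue's differentiation theorem in $L^2(\Omega)$, for a.e.\ $t$,
\[
\lim_{\e\downarrow0}\frac{J^{i,N}(t;u)-J^{i,N}(t;u_{-i},u_i^\e)}{\e}=E[(v(t)-u_i(t))p_i(t)] .
\]
The right side is largest for $v=\sgn p_i$.

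\begin{definition}
The \emph{error} of the profile $u$ is
\begin{equation}\label{err}
\cE(u)=\frac1N\sum_{i=1}^NE\int_0^T\big(|p_i|-u_ip_i\big)\,dt .
\end{equation}
The profile is \emph{$k$-local} if there are sets $I_i\ni i$ with $|I_i|\le k$ such that $u_i$ is $(\cF_t^{I_i})$-progressive. It is \emph{decentralized} if it is $1$-local. We denote by $\cE_{N,k}$ the infimum of $\cE(u)$ over all $k$-local profiles.
\end{definition}

We use the following standard facts about bounded Borel drifts $\varphi$. The equation $dX=\varphi(s,X)\,ds+dW$, $X(t)=x$, has a unique strong solution $X^{t,x}$, in any dimension (Veretennikov (1981)). Its transition density has a Gaussian upper bound (Aronson (1968)). If $F$ is continuous with polynomial growth, then $E[F(X^{t,x}(T))]$ is continuous in $(t,x)$, lies in $W^{1,2}_{q,\rm loc}$ on $\{t<T\}$ for every finite $q$, and is annihilated by $\partial_t+\frac12\partial_x^2+\varphi\partial_x$. It\^o's formula applies to this function along any process \eqref{state} (Krylov (1980)).

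\begin{remark}\label{re:def}
Definition 5.1 of Djehiche and Huang asks for a bound $\delta$ on the limit of the difference quotient for each deviation, each initial state $x$ and a.e.\ $t$. Consider feedback strategies $\varphi_i(s,X_i(s))$, restarted from $(t,x)$ as in their Sections 4 and 7. Define $p_i(t,x)$ by \eqref{adj}, with $X_i^{t,x}$ in place of $X_i$. The Gaussian bound and Lebesgue's theorem give
\[
\frac1\e\int_t^{t+\e}E\big|\varphi_i(s,X_i^{t,x}(s))-\varphi_i(t,x)\big|\,ds\to0\quad\text{for a.e.\ }(t,x).
\]
Hence the deviation $\sgn p_i(\cdot,x)$ produces the limit $E[|p_i(t,x)|-\varphi_i(t,x)p_i(t,x)]$ for a.e.\ $(t,x)$. Now $p_i(t,x)$ is independent of $X_i(t)$, and $p_i(t)=p_i(t,X_i(t))$. Integration against the density of $X_i(t)$ gives $\cE(u)\le T\delta$. Thus our lower bounds apply to their notion. Our upper bounds concern only the average \eqref{err}.
\end{remark}

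\begin{definition}
A \emph{solution of the limiting game} is a Borel function $\varphi:[0,T]\times\R\to[-1,1]$ together with a number $\bar X$, such that $\bar X=E[X^{0,0}(T)]$ and
\[
\varphi\,\Pi=|\Pi|\ \text{ a.e.},\qquad\text{where}\quad \Pi(t,x):=-E[g_y(x,X^{t,x}(T),\bar X)].
\]
The associated \emph{mean field profile} is $\hat u_i(t)=\varphi(t,\hat X_i(t))$, where $\hat X_i$ is the solution $X^{0,0}$ driven by $W_i$.
\end{definition}

We shall use the elementary inequality
\begin{equation}\label{elem}
|a+\lambda|-v(a+\lambda)\le2|\lambda|\ind_{\{|a|\le|\lambda|\}}\qquad\text{if } |v|\le1\text{ and }va=|a| .
\end{equation}
The next lemma contains the upper bound of Djehiche and Huang in the present setting.

\begin{lemma}\label{le:up}
For every $g\in\cG$ the limiting game has a solution. For any solution, $\cE(\hat u)\le CN^{-1/2}$. If $\{\Pi=0\}$ is Lebesgue null, then $\cE(\hat u)=o(N^{-1/2})$.
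\end{lemma}

\begin{proof}
Give the unit ball of $L^\infty([0,T]\times\R)$ its weak-$*$ topology. The law of $X^{t,x}$ depends continuously on $\varphi$ (Stroock and Varadhan (1979), Section 11.3). By the moment bounds, so does $\bar X:=E[X^{0,0}(T)]$, and so does $\Pi$, pointwise and locally boundedly. The correspondence $\varphi\mapsto\{\psi:\psi\Pi=|\Pi|\text{ a.e.}\}$ therefore has a closed graph and nonempty convex values. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

Under $\hat u$ the states are i.i.d. Hence $\lambda_i:=p_i-\Pi(t,\hat X_i)$ satisfies $E\lambda_i(t)^2\le C/N$. By \eqref{elem} and the Cauchy--Schwarz inequality,
\[
\cE(\hat u)\le\frac C{\sqrt N}\int_0^T\Prob\big(|\Pi(t,\hat X_1(t))|\le|\lambda_1(t)|\big)^{1/2}dt .
\]
Both assertions follow, since $\hat X_1(t)$ has a density.
\end{proof}

\section{The limiting problem and its critical horizon}\label{sec:lim}

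Our basic cost is
\[
g_0(x,y,w)=\tfrac12(y-\kappa x-\theta w)^2 .
\]
Let $\xi$ be a standard normal variable, with distribution function $\Phi$. The function
\[
\Psi(r)=2E[(\xi+r)_+^2]=2\big[(1+r^2)\Phi(r)+r\Phi'(r)\big]
\]
increases from $0$ to $\infty$, and $\Psi(0)=1$. For $\kappa>0$ define
\begin{equation}\label{Tstar}
T^*=\big(\Psi^{-1}(\kappa)\big)^2,\qquad \mu=\sgn(\kappa-1).
\end{equation}
Thus $T^*=0$ when $\kappa=1$, and $T^*\to\infty$ as the time inconsistency disappears, that is, as $\kappa\downarrow0$.

\begin{theorem}\label{th:lim}
Let $g=g_0$ and $0<\kappa<2$. There is a nondecreasing function $b:[0,\infty)\to[0,\infty]$, depending only on $\kappa$, such that
\[
\hat\varphi(t,x)=\mu\sgn(x)\ind_{\{|x|>b(T-t)\}},\qquad \bar X=0
\]
solves the limiting game. The function $\Pi$ is odd and uniformly Lipschitz in $x$, and it vanishes exactly where $|x|\le b(T-t)$. Moreover, $b>0$ on $(T^*,\infty)$, and
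\begin{equation}\label{margin}
|\Pi(t,x)|\ge c\,\big(T^*-(T-t)\big)|x|\qquad\text{when } T-t\le T^* .
\end{equation}
\end{theorem}

\begin{proof}
If $\kappa=1$, then $\hat\varphi=0$ gives $\Pi=0$, and we take $b\equiv\infty$. Assume $\kappa\ne1$.

\smallskip\noindent{\it Step 1: existence and uniqueness for one player.}
For a control $u$ on $[t,T]$ and an initial value in $L^2(\cF_t)$, put
\[
dX=u\,ds+dW,\qquad p(s)=\kappa X(s)-E_sX(T).
\]
Call $(u,X,p)$ a solution if $up=|p|$ a.e. For two controlled processes and $\Delta=X-X'$,
\begin{equation}\label{mono}
E_t\int_t^T(u-u')(p-p')\,ds=-\Big(1-\frac\kappa2\Big)E_t\Delta(T)^2+\Delta(t)E_t\Delta(T)-\frac\kappa2\Delta(t)^2 .
\end{equation}
Fix $X(t)=x$, and let $\mathcal K$ be the set of controls adapted to the increments of $W$ after $t$. It is bounded, closed and convex in $L^2$. By \eqref{mono}, the continuous map $u\mapsto-p$ is monotone. The theorem of Hartman and Stampacchia (1966) therefore gives $u\in\mathcal K$ with $E\int_t^T(v-u)p\,ds\le0$ for all $v\in\mathcal K$. The choice $v=\sgn p$ shows that $u$ is a solution. Let $\Pi(t,x)$ be the deterministic number $p(t)$.

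For two solutions, the left side of \eqref{mono} is nonnegative. Hence $(E_t\Delta(T)^2)^{1/2}\le|\Delta(t)|/(1-\kappa/2)$, and
\[
|p(t)-p'(t)|\le L|\Delta(t)|,\qquad L=\kappa+\frac{2}{2-\kappa}.
\]
So $\Pi$ is well defined and $L$-Lipschitz in $x$. It is odd in $x$ by symmetry, and it depends on $t$ only through $T-t$. Comparing a solution, restricted to $[s,T]$, with those started at time $s$ from rational points, we get $p(s)=\Pi(s,X(s))$. By martingale representation,
\begin{equation}\label{dp}
dp=\kappa u\,ds+q\,dW .
\end{equation}
Taking expectations gives $|\Pi(t,x)-\Pi(s,x)|\le C\sqrt{s-t}$. Thus $\Pi$ is jointly continuous, and a.s.\ $p(s)=\Pi(s,X(s))$ for all $s$.

Put $V(\tau,x)=\mu\Pi(T-\tau,x)$. Since $T$ is arbitrary, this defines $V$ for all $\tau\ge0$, and $V(0,x)=|1-\kappa|x$.

\smallskip\noindent{\it Step 2: $V$ is nondecreasing in $x$.}
Consider solutions started at time $t$ from $x>x'$, and suppose that $\mu(p-p')(t)<0$. Let $\rho$ be the first time at which $p=p'$, capped at $T$. Before $\rho$ the states cannot meet, so $X>X'$. Since $\mu(p-p')(T)=|1-\kappa|(X-X')(T)$, it follows that $p(\rho)=p'(\rho)$ also when $\rho=T$. On $[t,\rho)$ we have $\mu(p-p')<0$, and so $\mu(u-u')\le0$. By \eqref{dp}, $\mu(p-p')$ is a supermartingale up to $\rho$. This gives $0\le\mu(p-p')(t)$, a contradiction.

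Consequently $V(\tau,x)\ge0$ for $x\ge0$, and the zero set of $V(\tau,\cdot)$ has the form $\{|x|\le b(\tau)\}$.

\smallskip\noindent{\it Step 3: $b$ is nondecreasing.}
Start a solution at time $0$ from $x>0$, with horizon $\tau$. Let $\tau_0$ be the hitting time of $0$. Before $\tau_0$ we have $u=\mu$ wherever $p\ne0$. By the occupation times formula, $q=0$ a.e.\ on $\{p=0\}$. Use Girsanov's theorem to change the drift of $X$ to $\mu$ on $\{p=0\}$, and write $\tilde E$ for the new expectation. The stochastic integral in \eqref{dp} is unaffected. It remains a martingale, since it is dominated by $C(1+\sup|X|)$. Therefore, for stopping times $\rho\le\tau\wedge\tau_0$,
\begin{equation}\label{rep}
V(\tau,x)=\tilde E\Big[V(\tau-\rho,X(\rho))-\kappa\int_0^\rho\mu u\,ds\Big].
\end{equation}
Under the new measure, and up to $\tau_0$, $X$ has the law of $Y(s)=x+\mu s+W(s)$. Since $\mu u\le1$, for stopping times $\rho\le\tau\wedge\tau_0$ of $Y$ we obtain
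\begin{equation}\label{super}
V(\tau,x)\ge E[V(\tau-\rho,Y(\rho))-\kappa\rho].
\end{equation}
Equality holds if $V(\tau-s,Y(s))>0$ for $s<\rho$.

First let $\rho$ be the first zero of $V(h-s,Y(s))$, capped at $h$. Then $V(h-\rho,Y(\rho))\le|1-\kappa|Y(\rho)$, so
\[
V(h,x)\le|1-\kappa|(x+\mu E\rho)-\kappa E\rho=|1-\kappa|x-E\rho\le V(0,x).
\]
Next let $\rho$ be the first zero of $V(\tau+h-s,Y(s))$, capped at $\tau$. By what we just proved, $V(\tau+h-\rho,Y(\rho))\le V(\tau-\rho,Y(\rho))$. Using \eqref{super} with equality for $\tau+h$, and with inequality for $\tau$, gives $V(\tau+h,x)\le V(\tau,x)$. Hence $b$ is nondecreasing.

\smallskip\noindent{\it Step 4: the feedback form.}
Since $b$ is monotone, the boundary of $\{(s,x):|x|\le b(T-s)\}$ is Lebesgue null. As $X(s)$ has a density, almost every zero of $p$ lies inside a time interval on which $p$ vanishes. On such an interval both terms in \eqref{dp} vanish. Thus $u=0$ a.e.\ on $\{p=0\}$, and $u=\hat\varphi(s,X)$ a.e. It follows that $\Pi(t,x)=\kappa x-E[X^{t,x}(T)]$ for the feedback $\hat\varphi$. Since $\hat\varphi$ is odd, $E[X^{0,0}(T)]=0$. So $(\hat\varphi,0)$ solves the limiting game.

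\smallskip\noindent{\it Step 5: the critical horizon.}
Let $\ell(\tau,x)=E[\tau\wedge\tau_0]$, computed for $Y$. With $\rho=\tau\wedge\tau_0$, formula \eqref{rep} now reads
\begin{equation}\label{V}
V(\tau,x)=|1-\kappa|x-\ell(\tau,x)+\kappa E\int_0^{\tau\wedge\tau_0}\ind_{\{Y(s)\le b(\tau-s)\}}\,ds .
\end{equation}
We have
\[
\Prob(\tau_0>s)=\Phi\Big(\frac{\mu s+x}{\sqrt s}\Big)-e^{-2\mu x}\,\Phi\Big(\frac{\mu s-x}{\sqrt s}\Big).
\]
By dominated convergence,
\[
D(\tau):=\lim_{x\downarrow0}\frac{\ell(\tau,x)}x=\int_0^\tau\frac2{\sqrt s}\,E(\xi+\mu\sqrt s)_+\,ds=\mu\big(\Psi(\mu\sqrt\tau)-1\big).
\]
Thus $D$ is strictly increasing, $D(T^*)=|1-\kappa|$, and $D'$ is bounded below on $(0,T^*]$ by a positive constant.

The strong Markov property shows that $\ell(\tau,\cdot)$ is subadditive. Hence $\ell(\tau,x)\le n\,\ell(\tau,x/n)\to xD(\tau)$. By \eqref{V}, $V(\tau,x)\ge(D(T^*)-D(\tau))x$, which proves \eqref{margin}.

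Finally, suppose that $\tau>T^*$ and $b(\tau)=0$. Then $b=0$ on $[0,\tau]$, so the integral in \eqref{V} vanishes. Since $D(\tau)>|1-\kappa|$, we get $V(\tau,x)<0$ for small $x>0$. This contradicts Step 2.
\end{proof}

\section{The least error in the $N$-player game}\label{sec:res}

\begin{assumption}\label{as}
$0<\kappa<2$, $\ \theta\ne0$ and $\theta<1-\kappa/2$.
\end{assumption}

Except in Proposition \ref{pr:cons}, $\hat u$, $\hat X_i$ and $\Pi$ refer from now on to the solution in Theorem \ref{th:lim}. Put
\[
\hat M_i(t)=E_t\hat X_i(T)=\kappa\hat X_i(t)-\Pi(t,\hat X_i(t)),\qquad
\chi_i(t)=\ind_{\{|\hat X_i(t)|\le b(T-t)\}},\qquad \beta(t)=E\chi_i(t).
\]
The martingales $\hat M_i$ are i.i.d.\ and symmetric, and $|\hat M_i|\le C|\hat X_i|$. Define
\begin{equation}\label{K}
K=|\theta|\sqrt{\frac2\pi}\int_0^T\beta(t)\,\big(E\hat M_1(t)^2\big)^{1/2}\,dt .
\end{equation}
If $0<t<T-T^*$, the event $\{\chi_1(t)=1\}$ has positive probability, and $\hat M_1(t)=\kappa\hat X_1(t)$ on it. So $E\hat M_1(t)^2>0$ for such $t$, and $K>0$ when $T>T^*$.

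\begin{theorem}[The two thresholds]\label{th:main}
Let Assumption \ref{as} hold and let $g=g_0$.
\begin{itemize}
\item[(i)] If $T\le T^*$, then $\cE_{N,1}\le\cE(\hat u)\le C/N$.
\item[(ii)] If $T>T^*$, then $\sqrt N\,\cE(\hat u)\to K>0$. If in addition $k_N/\sqrt N\to0$, then $\sqrt N\,\cE_{N,k_N}\to K$.
\item[(iii)] If $T>T^*$, there is $c>0$ such that, for all large $N$ and $1\le k\le cN$,
\[
\cE_{N,k}\ge c\min\big(N^{-1/2},k^{-1}\big).
\]
\item[(iv)] If $T>T^*$ and $k_N/\sqrt N\to\infty$, then $\sqrt N\,\cE_{N,k_N}\to0$.
\end{itemize}
In particular, for $T>T^*$ we have $\cE_{N,k_N}=o(N^{-1/2})$ if and only if $k_N/\sqrt N\to\infty$.
\end{theorem}

\begin{theorem}[Persistence of the lower bound]\label{th:robust}
Let Assumption \ref{as} hold and let $T>T^*$. There are $\eta,c,C>0$ and $N_0$ such that, for every $g\in\cG$ with $\|g-g_0\|\le\eta$ and every $N\ge N_0$,
\[
cN^{-1/2}\le\cE_{N,1}\le CN^{-1/2}.
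\]
\end{theorem}

Multiplying $g_0$ by a smooth cutoff at radius $R$ changes it by $O(1/R)$ in $\cG$. So Theorem \ref{th:robust} covers some smooth costs with compact support. It has no time consistent counterpart, as the following shows.

\begin{proposition}\label{pr:cons}
Let $g\in\cG$ be independent of $x$, and let $(\varphi,\bar X)$ be any solution of the limiting game. If $y\mapsto g(y,\bar X)$ is not constant, then the associated mean field profile has error $o(N^{-1/2})$.
\end{proposition}

\begin{remark}
Theorem 5.1 of Djehiche and Huang is stated for bounded costs that do not depend on the current state. Dependence on that state appears in their Remark 3.2 and Section 7. Under the literal hypotheses, the order $N^{-1/2}$ for one mean field profile is attained in a degenerate way. With running cost $u_i\tanh X^{(-i)}$ and no terminal cost, the profile $\hat u=0$ leaves the gain $E|\tanh W^{(-i)}(t)|$. The limiting cost of that game is identically zero. Theorems \ref{th:main} and \ref{th:robust} involve no such degeneracy, and they cover all profiles with the given information.
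\end{remark}

\begin{remark}
Some upper bound on $\theta$ is needed. For $\kappa=1$ and $\theta>1$, the profile $u_i\equiv1$ has $p_i(t)=\theta T-(T-t)+\theta W^{(-i)}(t)$, so its error is exponentially small. We do not claim that the range in Assumption \ref{as} is optimal. Nor do we treat deviations to which later selves react through a feedback law.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec:p1}

In this section $g=g_0$, so that
\begin{equation}\label{p0}
p_i(t)=\kappa X_i(t)+E_t\big[\theta X^{(-i)}(T)-X_i(T)\big].
\end{equation}
Write $S_n(t)=\sum_{j\le n}\hat M_j(t)$, extending the i.i.d.\ sequence if necessary.

\subsection{The error of the mean field profile}

Under $\hat u$ the adjoint process is $\hat p_i=\Pi(t,\hat X_i)+\theta\hat M^{(-i)}$. The second term is symmetric and independent of $W_i$. Since $|a+\lambda|+|a-\lambda|=2\max(|a|,|\lambda|)$, we obtain
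\begin{equation}\label{exact}
\cE(\hat u)=\int_0^TE\big(|\theta\hat M^{(-1)}(t)|-|\Pi(t,\hat X_1(t))|\big)_+\,dt .
\end{equation}

Suppose $T\le T^*$. By \eqref{margin}, $|\Pi(t,x)|\ge ct|x|$. The density of $\hat X_1(t)$ is at most $Ct^{-1/2}$, and $E\hat M^{(-1)}(t)^2\le Ct/N$. The integrand in \eqref{exact} is therefore at most
\[
\frac C{\sqrt t}\,E\int_\R\big(|\theta\hat M^{(-1)}(t)|-ct|x|\big)_+dx
\le\frac{C\,E\hat M^{(-1)}(t)^2}{t^{3/2}}\le\frac C{N\sqrt t}.
\]
This proves (i).

For general $T$, multiply \eqref{exact} by $\sqrt N$ and condition on $\hat X_1(t)$. Where $\Pi(t,\hat X_1(t))\ne0$, the conditional expectation tends to $0$. Where $\Pi(t,\hat X_1(t))=0$, it tends to $|\theta|\sqrt{2/\pi}\,(E\hat M_1(t)^2)^{1/2}$ by the central limit theorem. It is uniformly bounded, so $\sqrt N\,\cE(\hat u)\to K$.

\subsection{The lower estimates}

For a $k$-local profile $u$, put
\[
\Delta_i=X_i(T)-\hat X_i(T),\qquad d^2=\frac1N\sum_iE\Delta_i^2,\qquad
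\mathcal I(u)=\frac1N\sum_iE\int_0^T\chi_i|p_i|\,dt .
\]
The first lemma says that a profile pays for moving away from $\hat u$.

\begin{lemma}\label{le:key}
Let $c_0=\frac12(1-\kappa/2-\theta_+)>0$. For all large $N$ and every $k$-local profile,
\[
\cE(u)\ge\mathcal I(u)+c_0d^2-C\,d\,\frac{\sqrt{k-1}}N .
\]
\end{lemma}

\begin{proof}
Write
\[
|p_i|-u_ip_i=(|p_i|-\hat u_ip_i)+(\hat u_i-u_i)\hat p_i+(\hat u_i-u_i)(p_i-\hat p_i).
\]
The first term is at least $\chi_i|p_i|$, because $\hat u_i=0$ where $\chi_i=1$.

For the second term, $(\hat u_i-u_i)\Pi(t,\hat X_i)\ge0$. Moreover, $\Delta_i$ is $\cF_T^{I_i}$-measurable and the $\hat X_j(T)$ are independent and centered. Hence
\[
E\int_0^T(\hat u_i-u_i)\hat p_i\,dt\ge-\frac\theta{N-1}E\Big[\Delta_i\sum_{j\in I_i\setminus\{i\}}\hat X_j(T)\Big]\ge-C\|\Delta_i\|_2\frac{\sqrt{k-1}}N .
\]

By \eqref{p0}, the expected time integral of the third term is $(1-\kappa/2)E\Delta_i^2-\theta E[\Delta_i\Delta^{(-i)}]$. The average over $i$ of $E[\Delta_i\Delta^{(-i)}]$ lies between $-d^2/(N-1)$ and $d^2$. Averaging the three estimates proves the lemma.
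\end{proof}

The second lemma says that a profile must move away from $\hat u$ in order to offset the noises that a player does not see. Set
\[
A_{N,k}=\frac{|\theta|}{N-1}\int_0^T\beta(t)\,E|S_{N-k}(t)|\,dt .
\]

\begin{lemma}\label{le:test}
For $k\le N/2$ and every $k$-local profile, $\mathcal I(u)\ge A_{N,k}-C\,d\sqrt{k/N}$.
\end{lemma}

\begin{proof}
Enlarge the sets $I_i$ so that $|I_i|=k$. Fix $i$ and $t$, write $\chi=\chi_i(t)$, and let
\[
\psi=\sgn\Big(\theta\sum_{j\notin I_i}\hat M_j(t)\Big).
\]
This variable is centered, $\cF_t$-measurable and independent of $\cF^{I_i}_T$. Thus the terms of \eqref{p0} that involve $X_i$ contribute nothing to $E[\chi\psi p_i(t)]$. The same is true of the terms $\hat X_j(T)$ with $j\in I_i$. We get
\begin{equation}\label{test}
E[\chi|p_i(t)|]\ge E[\chi\psi p_i(t)]
=\frac{|\theta|\beta(t)}{N-1}E|S_{N-k}(t)|+\frac\theta{N-1}\sum_{j\ne i}E[\chi\psi\Delta_j].
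\end{equation}
With $J=I_j\setminus I_i$, independence gives $E[\chi\psi\Delta_j]=E\big[\chi\Delta_j\,E[\psi|\cF^J_T]\big]$.

The complement of $I_i$ contains $\lfloor(N-k)/k\rfloor\ge N/(4k)$ disjoint sets of size $|J|$. The conditional expectations of $\psi$ given the corresponding noises are its projections onto mutually orthogonal spaces of centered variables. By exchangeability they all have the same norm as $E[\psi|\cF_T^J]$. Bessel's inequality yields $\|E[\psi|\cF^J_T]\|_2^2\le4k/N$. The last term of \eqref{test} is therefore at most $Cd\sqrt{k/N}$ in absolute value. Integrate in $t$ and average over $i$.
\end{proof}

\noindent{\it Proof of (ii) and (iii).}
For $k\le N/2$, the two lemmas give
\begin{equation}\label{comb}
\cE(u)\ge A_{N,k}+c_0d^2-Cd\sqrt{k/N}\ge A_{N,k}-C'k/N .
\end{equation}
By the central limit theorem, $\sqrt N A_{N,k_N}\to K$ when $k_N=o(N)$. If $k_N=o(\sqrt N)$, it follows that $\liminf\sqrt N\,\cE_{N,k_N}\ge K$. Since $\cE_{N,k}\le\cE(\hat u)$, this proves (ii).

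Next, $E|S_n(t)|$ is nondecreasing in $n$. Hence $A_{N,k}\ge K/(2\sqrt N)$ for all $k\le N/2$ when $N$ is large. Take $c_1=K/(4C)$, with $C$ as in \eqref{comb}. If $d\le c_1/\sqrt k$, then $\cE(u)\ge K/(4\sqrt N)$. If $d>c_1/\sqrt k$ and $k\le cN$ with $c$ small, Lemma \ref{le:key} gives
\[
\cE(u)\ge d\big(c_0d-C\sqrt k/N\big)\ge\frac{c_0c_1^2}{2k}.
\]
This proves (iii).\qed

\subsection{Strategies for groups of players}

We prove (iv), and may assume $k=k_N\le N$. The idea is that the indifferent members of a group can cancel the fluctuation of the whole group at little cost.

Divide the players into $\lceil N/k\rceil$ groups whose sizes differ by at most one. These sizes lie between $k/4$ and $k$. Let $t^*=T-T^*$ and $0<\epsilon<t^*/2$. Constants $C_\epsilon$ may depend on $\epsilon$, while $C$ does not.

Choose a smooth even function $\zeta:\R\to[0,1]$, nonincreasing on $\R_+$, with $\zeta(0)=1$ and compact support in $\{|x|<b(T^*+\epsilon)\}$. Let
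\[
m(t,x)=E[X^{t,x}(T)]=\kappa x-\Pi(t,x).
\]
Then $m_x$ is bounded. For $t\le t^*-\epsilon$ and $x$ in the support of $\zeta$, we have $\hat\varphi=\Pi=0$ and $m_x=\kappa$. For a group $G$, put
\[
Z_G(t)=\frac1{|G|}\sum_{j\in G}m(t,X_j(t)),\qquad \nu_G(t)=\frac1{|G|}\sum_{j\in G}\zeta(X_j(t)).
\]
Given a time $t_1\le t^*-\epsilon$, to be chosen below, player $i\in G$ uses
\begin{equation}\label{group}
u_i(t)=\hat\varphi(t,X_i(t))-\zeta(X_i(t))\sgn(Z_G(t))\ind_{\{t\le t_1\}} .
\end{equation}
The system of each group has a strong solution, so this is a $k$-local profile. It satisfies $u_i\Pi(t,X_i)=|\Pi(t,X_i)|$. It\^o's formula gives
\begin{equation}\label{dm}
dm(t,X_i)=-\kappa\zeta(X_i)\sgn(Z_G)\ind_{\{t\le t_1\}}\,dt+m_x(t,X_i)\,dW_i .
\end{equation}

\smallskip\noindent{\it Step 1: $Z_G$ is of order $1/k$.}
The processes $B_j=\int\sgn(X_j)\,dW_j$ are independent Brownian motions. Tanaka's formula, applied from the last zero of $X_j$, gives
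\[
|X_j(t)|\le R_j(t):=\sup_{s\le t}\big(B_j(t)-B_j(s)+t-s\big).
\]
The $R_j$ are i.i.d., and $E\zeta(R_j(t))\ge E\zeta(R_j(T))=:2\nu_0>0$. Since $\zeta(X_j)\ge\zeta(R_j)$, Chebyshev's inequality yields
\begin{equation}\label{nu}
\Prob(\nu_G(t)<\nu_0)\le C_\epsilon/k .
\end{equation}
For $t\le t_1$, the drift of $Z_G$ is $-\kappa\nu_G\sgn Z_G$, and $d\langle Z_G\rangle\le (C/k)\,dt$. As $Z_G(0)=0$,
\[
EZ_G(t)^2+2\kappa\int_0^tE[\nu_G|Z_G|]\,ds\le C/k .
\]
By \eqref{nu} and the Cauchy--Schwarz inequality, $E[|Z_G|\ind_{\{\nu_G<\nu_0\}}]\le C_\epsilon/k$. Hence $\int_0^{t_1}E|Z_G|\,dt\le C_\epsilon/k$.

The dynamics before $t_1$ do not depend on $t_1$, and there are at most two group sizes. We can therefore fix $t_1\in[t^*-2\epsilon,t^*-\epsilon]$ so that, for every $G$,
\begin{equation}\label{Z}
E|Z_G(t_1)|+\int_0^{t_1}E|Z_G(t)|\,dt\le C_\epsilon/k .
\end{equation}

\smallskip\noindent{\it Step 2: the forecasts change by order $1/k$.}
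For $i\in G$, let $r_i(t)=E_tX_i(T)-m(t,X_i(t))$. By \eqref{dm},
\[
r_i(t)=-\kappa E_t\int_{t\wedge t_1}^{t_1}\zeta(X_i)\sgn(Z_G)\,ds .
\]
Let $h$ be smooth on $[0,1]$, with $h(\nu)=1/\nu$ for $\nu\ge\nu_0$, and put $\gamma=\zeta(X_i)h(\nu_G)$. As a function of the states of the group, $\gamma$ has first and pure second derivatives bounded by $C_\epsilon$ in $x_i$, and by $C_\epsilon/k$ in each of the other variables. So $\gamma$ is bounded, has bounded drift, and satisfies $|d\langle\gamma,Z_G\rangle|\le(C_\epsilon/k)\,dt$.

Before $t_1$, the drift of $\gamma Z_G$ thus differs from $-\kappa\zeta(X_i)\sgn Z_G$ by at most
\[
C_\epsilon\big(\ind_{\{\nu_G<\nu_0\}}+|Z_G|+1/k\big).
\]
Together with \eqref{nu} and \eqref{Z}, this gives $E|r_i(t)|\le C_\epsilon(E|Z_G(t)|+1/k)$ for $t\le t_1$. Since $r_i=0$ after $t_1$,
\begin{equation}\label{r}
\int_0^TE|r_i(t)|\,dt\le C_\epsilon/k .
\end{equation}

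\smallskip\noindent{\it Step 3: the error.}
By \eqref{p0} and \eqref{dm}, $p_i=\Pi(t,X_i)+\lambda+e_i$, where
\begin{align*}
\lambda(t)&=\frac\theta{N-1}\sum_{j=1}^N\int_{t\wedge t_1}^tm_x(s,X_j)\,dW_j,\\
e_i(t)&=-r_i(t)+\theta r^{(-i)}(t)+\frac\theta{N-1}\Big(\sum_G|G|\,Z_G(t\wedge t_1)-m(t,X_i(t))\Big).
\end{align*}
We have $E\lambda(t)^2\le C/N$, and $\lambda=0$ before $t_1$. By \eqref{Z} and \eqref{r}, $\int_0^TE|e_i|\,dt\le C_\epsilon/k$. Inequality \eqref{elem} gives
\[
|p_i|-u_ip_i\le2|e_i|+2|\lambda|\ind_{\{|\Pi(t,X_i)|\le|\lambda|\}} .
\]
The interval $[t_1,t^*]$ has length at most $2\epsilon$. For each $t>t^*$, \eqref{margin} implies that $\Prob(|\Pi(t,X_i(t))|\le|\lambda(t)|)\to0$, uniformly in $i$. Indeed, by Girsanov's theorem, $\Prob(|X_i(t)|\le r)\to0$ as $r\downarrow0$, uniformly over all controls. We conclude that
\[
\sqrt N\,\cE(u)\le C_\epsilon\frac{\sqrt N}{k}+C\epsilon+o(1).
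\]
Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves (iv), and with it Theorem \ref{th:main}.\qed

\section{Proofs of Theorem \ref{th:robust} and Proposition \ref{pr:cons}}\label{sec:p2}

Let $g=g_0+f$ and $F=f_y$. Denote the process \eqref{p0} by $p_i^0$. The adjoint process for $g$ is
\[
p_i(t)=p_i^0(t)-E_t[F(X_i(t),\Xi_i)],\qquad \Xi_i=(X_i(T),X^{(-i)}(T)).
\]
In particular, $\|p_i(t)-p_i^0(t)\|_2\le C\|f\|$. The identity \eqref{mono} is not available for $g$. It is replaced by the following estimate, which forces a profile with small error to stay close to indifference.

\subsection{The time spent away from indifference}

\begin{lemma}\label{le:tanaka}
For every profile, every $i$, $\delta>0$ and $t_1\le T$,
\[
\int_0^{t_1}\Prob(|p_i(t)|\ge\delta)\,dt\le\frac{E|p_i(t_1)|+C\|f\|}\kappa+\frac1\delta E\int_0^T(|p_i|-u_ip_i)\,dt .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(a)=a/\max(|a|,\delta)$. Then $0\le\phi(a)\le|a|$. Take a uniform partition $s_n=nh$ of $[0,t_1]$, and put
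\[
\alpha_n=\phi'(p(s_n)),\qquad w_n=W(s_{n+1})-W(s_n).
\]
The process $p^0-\kappa X$ is a martingale. By convexity and the tower property,
\begin{equation}\label{conv}
E|p(t_1)|\ge\kappa\sum_nE\Big[\alpha_n\int_{s_n}^{s_{n+1}}u\,ds\Big]-\sum_nE\big[\alpha_n\big(F(X(s_{n+1}),\Xi)-F(X(s_n),\Xi)\big)\big].
\end{equation}
By Taylor's formula, the last sum equals $\sum_nE[\alpha_nF_x(X(s_n),\Xi)w_n]+O(\|f\|)$, uniformly in $h$. Write
\[
F_x(X(s_n),\Xi)=F_x(0,\Xi)+\int_\R\iota_n(x)F_{xx}(x,\Xi)\,dx,
\]
where $\iota_n(x)$ is the signed indicator of the interval from $0$ to $X(s_n)$. The variables $\alpha_n$ and $\iota_n(x)$ are $\cF_{s_n}$-measurable and bounded by $1$. Orthogonality of martingale increments gives
\[
\Big\|\sum_n\alpha_nw_n\Big\|_2^2\le T,\qquad
\Big\|\sum_n\alpha_n\iota_n(x)w_n\Big\|_2^2\le T\,\Prob\big(\sup_t|X(t)|\ge|x|\big).
\]
By the Cauchy--Schwarz inequality, the last sum in \eqref{conv} is therefore bounded in absolute value by
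\[
C\|f\|\Big(1+\int_\R(1+|x|)^3\,\Prob\big(\sup_t|X(t)|\ge|x|\big)^{1/2}dx\Big)\le C\|f\|.
\]
The map $t\mapsto p(t)$ is continuous in $L^1$. Letting $h\to0$, we obtain
\[
\kappa E\int_0^{t_1}u\,\phi'(p)\,dt\le E|p(t_1)|+C\|f\|.
\]
It remains to note that
\[
u\phi'(p)=\frac{|p|-(|p|-up)}{\max(|p|,\delta)}\ge\ind_{\{|p|\ge\delta\}}-\frac{|p|-up}\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:robust}}

The upper bound is Lemma \ref{le:up}, whose constant is uniform on bounded subsets of $\cG$.

Let $\|f\|\le\eta\le1$, and let $u$ be decentralized. We may assume $\cE(u)\le\eta$, since otherwise $\cE(u)\ge\eta N^{-1/2}$. The error of $u$ for the cost $g_0$ is then at most $C\eta$. Lemma \ref{le:key}, with $k=1$, gives
\begin{equation}\label{close}
\frac1N\sum_iE\int_0^T\chi_i|p_i^0|\,dt+c_0d^2\le C\eta .
\end{equation}

\smallskip\noindent{\it Step 1: $p_i$ is usually small at early times.}
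Let $t^*=T-T^*$. For $t\le t^*/2$ we have $b(T-t)\ge b_0$, for some $b_0\in(0,\infty)$. On this time interval, $\hat X_i=W_i$ until $W_i$ leaves $(-b_0,b_0)$. Hence $1-\beta(t)\le Ct^4$. Since $\|p_i^0(t)\|_2\le C$,
\[
E|p_i(t)|\le E[\chi_i(t)|p_i^0(t)|]+Ct^2+C\eta,\qquad t\le t^*/2 .
\]
Let $0<a\le\min(t^*/4,1)$. By \eqref{close}, there is $t_1\in[a,2a]$ with $\frac1N\sum_iE|p_i(t_1)|\le C(\eta/a+a^2)$. Lemma \ref{le:tanaka} now gives, for every $\delta>0$,
\begin{equation}\label{small}
\frac1N\sum_i\int_0^a\Prob(|p_i(t)|\ge\delta)\,dt\le C_1\Big(\frac\eta a+a^2\Big)+\frac{\cE(u)}\delta ,
\end{equation}
where $C_1$ does not depend on $a$, $\eta$ or $\delta$. Fix $a$ so that $C_1a^2\le a/16$.

\smallskip\noindent{\it Step 2: $p_i$ fluctuates at the scale $N^{-1/2}$.}
Let $\bar w_i=EX^{(-i)}(T)$ and $a_i(t)=-E_t[g_y(X_i(t),X_i(T),\bar w_i)]$. The latter is a function of $W_i$ alone. We have $p_i=a_i+\theta\hat M^{(-i)}+e_i$, where
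\[
e_i(t)=\theta E_t\big[\Delta^{(-i)}-E\Delta^{(-i)}\big]-E_t\big[F(X_i(t),\Xi_i)-F(X_i(t),X_i(T),\bar w_i)\big].
\]
The players are independent, so $\operatorname{Var}X^{(-i)}(T)\le C/N$ and $\operatorname{Var}\Delta^{(-i)}\le Cd^2/N$. With \eqref{close} this gives
\[
E|e_i(t)|\le C\sqrt{\eta/N}.
\]
For $t\in[a/2,a]$, the variance of $\hat M_1(t)$ is at least $E\hat M_1(a/2)^2>0$, and its third absolute moment is bounded. By the Berry--Esseen theorem there are $\sigma>0$ and $N_0$ such that
\[
\sup_{z\in\R}\Prob\big(|z+\theta\hat M^{(-i)}(t)|\le2\sigma/\sqrt N\big)\le\tfrac14,\qquad t\in[a/2,a],\quad N\ge N_0 .
\]
Take $\delta=\sigma/\sqrt N$. Since $a_i$ is independent of $\hat M^{(-i)}$, Markov's inequality yields
\[
\Prob(|p_i(t)|\ge\delta)\ge\tfrac34-C\sqrt\eta/\sigma,\qquad t\in[a/2,a].
\]

Finally, choose $\eta$ so small that this probability is at least $1/2$ and $C_1\eta/a\le a/16$. The left side of \eqref{small} is then at least $a/4$. Hence
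\[
\cE(u)\ge\frac{a\delta}8=\frac{a\sigma}{8\sqrt N}.
\]
This proves Theorem \ref{th:robust}.\qed

\subsection{Proof of Proposition \ref{pr:cons}}

Here $\Pi(t,x)=-E[g_y(X^{t,x}(T),\bar X)]$ has polynomial growth and solves $\Pi_t+\frac12\Pi_{xx}+\varphi\Pi_x=0$. We use two results on solutions $v\in W^{1,2}_{2,\rm loc}$ of
\[
|v_t+v_{xx}|\le M(|v|+|v_x|).
\]
\begin{itemize}
\item[(a)] Suppose that the inequality holds on $[0,16]\times(-4,4)$, and that $v(0,\cdot)$ is not identically zero on $(-1,1)$. Then $|v(0,\cdot)|$ is a Muckenhoupt weight on $(-\frac12,\frac12)$, and in particular is nonzero a.e.\ there (Escauriaza, Fern\'andez and Vessella (2006), Theorem 2).
\item[(b)] Suppose that it holds on $[0,1]\times\R$, with $|v|\le Me^{Mx^2}$ and $v(0,\cdot)=0$. Then $v\equiv0$ (Escauriaza, Seregin and \v Sver\'ak (2003), where this is proved on half-spaces).
\end{itemize}
Fix $t<T$. After rescaling, apply (a) to a chain of overlapping intervals. It shows that $\Pi(t,\cdot)$ is either nonzero a.e.\ or identically zero. In the second case, (b) gives $\Pi=0$ on $[t,T)\times\R$. By continuity $g_y(\cdot,\bar X)=0$, which is excluded. So $\{\Pi=0\}$ is Lebesgue null, and Lemma \ref{le:up} applies.\qed

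\section{A game with explicit strategies}\label{sec:ex}

Take $\kappa=1$, so that each player wants to end at her current position, shifted by $\theta X^{(-i)}(T)$. Then $T^*=0$, $\hat u=0$ and $\hat M_i=W_i$. Formula \eqref{K} becomes
\[
K=\frac23\sqrt{\frac2\pi}\,|\theta|\,T^{3/2}.
\]
In this case the lower bound of Theorem \ref{th:main}(iii) is attained throughout its range.

\begin{proposition}
Let $g=g_0$, $\kappa=1$, $\theta<1/2$ and $\theta\ne0$. For every $T>0$ there are $c,C>0$ such that, for all large $N$ and $1\le k\le cN$,
\[
c\min\big(N^{-1/2},k^{-1}\big)\le\cE_{N,k}\le C\min\big(N^{-1/2},k^{-1}\big).
\]
\end{proposition}

\begin{proof}
By Theorem \ref{th:main}(iii) and Lemma \ref{le:up}, we need only find a $k$-local profile with error at most $C/k$. Form groups with sizes between $k/4$ and $k$, as before. In a group $G$ of size $n$, let every member use
\[
u_i=-\sgn Z_G,\qquad Z_G=\frac1n\sum_{j\in G}X_j .
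\]
Then $dZ_G=-\sgn(Z_G)\,dt+n^{-1/2}dB$ for a Brownian motion $B$. Since $|\sinh|\ge\cosh-1$, It\^o's formula gives
\[
\frac d{dt}E\cosh(nZ_G)\le n-\frac n2E\cosh(nZ_G).
\]
Thus $E\cosh(nZ_G(t))\le2$, and $E|Z_G(t)|\le2/n\le8/k$ for all $t$.

The members of a group use the same control, so $X_i(t)-E_tX_i(T)=Z_G(t)-E_tZ_G(T)$ for $i\in G$. Also,
\[
(N-1)X^{(-i)}(T)=\sum_{G'}|G'|\,Z_{G'}(T)-X_i(T).
\]
By \eqref{p0}, $E|p_i(t)|\le C/k$. Hence $\cE(u)\le2T\sup_{i,t}E|p_i(t)|\le C/k$.
\end{proof}

\end{document}
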